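# Smoother kernels learn the gravitational force law from fewer samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-based learning bounds for analytic functions are much better for wide ReLU networks than for the Gaussian kernel. We ask whether the number of samples actually needed follows the same order, and show that it follows the opposite one. For inputs made of $k$ independent bounded bodies, we determine what a dot-product kernel learns at every sample size $n$ between $k$ and $\exp(k^{1-c})$, up to a factor $n^{o(1)}$. For every target, the Gaussian kernel with $n^{1+o(1)}$ samples does as well as the ReLU tangent kernel with $n$. For Newton's force law it does polynomially better. If the distances to the test body vary by a factor $k^{\gamma}$ and the ReLU kernel needs $n$ samples, then the Gaussian kernel needs $n^{1-\gamma^2+o(1)}$. The norm measures training time instead, which is $n^{1+o(1)}$ for ReLU and $n^{1+\gamma+o(1)}$ for the Gaussian kernel. All four exponents come with matching upper and lower bounds.

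## 1 Introduction

Agarwala, Das, Panigrahy and Zhang (2020) bounded the number of samples that a kernel $\sum_\ell b_\ell(\mathbf x\cdot\mathbf x')^\ell$ needs to learn an analytic function. Their main example is the gravitational force among $k$ bodies. In their bounds, a term of degree $\ell$ costs a factor $1/b_\ell$. This factor is polynomial in $\ell$ for the neural tangent kernel (NTK) of a ReLU network, and of order $\ell!$ for the Gaussian kernel. They took this as evidence that slowly decaying kernels are better at learning such functions.

That comparison is between upper bounds. Which kernel really needs fewer samples?

The factor $\ell!$ affects the leading exponent only when the degree is a power of $k$. Gravity leads to this regime naturally. Agarwala et al. hold constant the ratio $R$ of the largest to the smallest distance. But $k$ points in $\mathbb R^3$ satisfy $k\le(2R+1)^3$ by volume. Even if only distances to one test body are counted, as in their experiments, a uniform cloud has $R$ of order $k^{1/3}$. We therefore let $R$ grow.

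### 1.1 Our contributions

A kernel has *order* $s$ if $b_\ell\approx(\ell!)^{-s}$, up to exponential factors. The ReLU NTK has order $0$ and the Gaussian kernel has order $1$. Expand the target in orthogonal polynomials, and let $\alpha=(\alpha_1,\dots,\alpha_k)$ record the degree in each body. Let $p(\alpha)$ be the probability that $|\alpha|$ uniform draws from the $k$ bodies have counts $\alpha$.

**Theorem 1 (informal).** *Let $k^L/L!\approx n$. With $n^{1\pm o(1)}$ samples, a kernel of order $s$ learns exactly the components with $|\alpha|\le L$ and*
$$n\,p(\alpha)\,\big(L!/|\alpha|!\big)^{s}\ge1 .$$

This set grows with $s$, which gives a comparison for all targets.

**Corollary 1.1 (informal).** *Whatever a kernel learns from $n$ samples, any kernel of higher order learns from $n^{1+o(1)}$ samples.*

For gravity the comparison is strict.

**Theorem 2 (informal).** *Let $R=k^\gamma$ with $0<\gamma<1$, and fix a relative error $\epsilon\in(0,1)$. There is a degree $D=\Theta(R)$, the same for all kernels, such that the force law has the following costs, up to factors $k^{o(D)}$.*

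| Kernel | Samples | Squared norm, and training time |
|---|---|---|
| ReLU NTK | $k^{D}$ | $k^{D}$ |
| Gaussian | $k^{(1-\gamma^2)D}$ | $k^{(1+\gamma)D}$ |

At $\gamma=1/3$, the Gaussian kernel needs the $8/9$ power of the ReLU sample size and the $4/3$ power of its training time.

The reversal has a simple cause. Terms of degree above $L$ act on the sample as a ridge penalty of size $(L!)^{-s}$. A smooth kernel thus weakens a signal of degree $\ell$ by $(\ell!)^{s}$, but weakens its own ridge by $(L!)^{s}$. A polynomial of degree $\ell$ in a single body is so expensive that $L$ is well above $\ell$ by the time it is learned, so the second effect wins.

## 2 Preliminaries

### 2.1 Background

An infinitely wide network trained on the squared loss follows gradient flow for its NTK (Jacot et al., 2018). Arora et al. (2019) bound its test error in terms of $\mathbf y^\top(\mathbf H^\infty)^{-1}\mathbf y$, where $\mathbf H^\infty$ is the Gram matrix. This quantity is at most the squared norm of the target in the reproducing kernel Hilbert space (RKHS). The bounds of Agarwala et al. (2020, 2021) estimate that norm for a polynomial approximant.

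Sharp results in high dimension have mostly concerned polynomial sample sizes. For uniform data on the sphere, kernels learn one degree at a time (Ghorbani et al., 2021), and so does gradient flow (Ghosh et al., 2021). Fixed positive coefficients $b_\ell$ affect the shape of each step (Xiao et al., 2022), but not its exponent. Donhauser et al. (2021) and Kaushik et al. (2025) prove degree barriers for other distributions, and Zhou et al. (2026) obtain rates for product kernels. The degree is bounded in all these results, so they cannot separate the kernels as we do. The non-asymptotic formulas of Misiakiewicz and Saeed (2024) take the spectrum, and concentration properties of the eigenfunctions, as inputs.

We use several known ideas. That high-degree terms act as a ridge is central to Ghorbani et al. (2021). Liang, Rakhlin and Zhai (2020) use the triangular change of basis between monomials and orthogonal polynomials of a product measure. Lemma 1 makes this quantitative at unbounded degree. Lemma 2 follows the decoupling argument of Vershynin (2012) for matrices with independent columns. Ma and Belkin (2017) showed that smooth kernels make gradient descent slow. To our knowledge, the ordering by sample size and the exponents above are new.

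### 2.2 Notation

Each body is a vector $x_j$ in the unit ball of $\mathbb R^d$. The bodies are independent with law $\nu$, which may depend on $k$. The input is $\mathbf x=(x_1,\dots,x_k)/\sqrt k$. It lies on the unit sphere if each $x_j$ is a unit vector.

The kernel is $K(\mathbf x,\mathbf x')=\kappa(\mathbf x\cdot\mathbf x')$, where $\kappa(t)=\sum_\ell b_\ell t^\ell$ is fixed and $\kappa(1)<\infty$. We write $K_{\mathbf x}=K(\mathbf x,\cdot)$. For functions, $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_{\mathcal H}$ is the RKHS norm on the support of the input law. Fix a sufficiently large constant $B>1$.

**Definition 1.** The kernel has *order* $s\ge0$ if $B^{-\ell-1}\le(\ell!)^s b_\ell\le B^{\ell+1}$ for all $\ell\ge0$.

The Gaussian kernel on the sphere, $\kappa(t)=e^{t-1}$, has order $1$. The NTK of a ReLU network with a constant input appended, used by Agarwala et al., is
$$\kappa(t)=\frac{1+t}{4\pi}\Big(\frac\pi2+\arcsin\frac{1+t}2\Big).$$
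It has order $0$. Indeed, $\kappa(1)=1/2$, and the Taylor coefficients of $\arcsin$ are nonnegative, that of degree $2\ell+1$ being at least $(2\ell+1)^{-2}$.

**Definition 2.** The law $\nu$ is *regular* if it is not a point mass and the following hold.

- $\mathbb E(x_1\cdot x_2)^2\le\theta^2$, where $\theta=1-1/B$.
- Every polynomial $P$ of degree at most $\ell$ agrees $\nu$-almost everywhere with a polynomial of degree at most $\ell$ whose squared coefficients sum to at most $B^\ell\|P\|^2$.

Any law with density bounded below on a fixed cube is regular (Appendix C.1). No centering or symmetry is needed. We assume regularity throughout.

The learner sees independent inputs $\mathbf x^1,\dots,\mathbf x^n$ and labels $y_i=g(\mathbf x^i)$. *Gradient flow* is
$$\dot f_t=\frac1n\sum_i\big(y_i-f_t(\mathbf x^i)\big)K_{\mathbf x^i},\qquad f_0=0 .$$

**Definition 3.** A *fitted predictor* is any $f\in\operatorname{span}\{K_{\mathbf x^i}\}$ with $\sum_i(f(\mathbf x^i)-y_i)^2\le\sum_iy_i^2$.

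This covers gradient flow at every time, ridge regression with every nonnegative penalty, and minimum-norm interpolation. It also covers every iterate of kernel SGD started at zero whose training error is no larger than at the start.

*With high probability* means with probability tending to $1$ as $k\to\infty$, uniformly in the target and in $\nu$. Constants $C$ may change from line to line. They depend on the fixed parameters, but never on $k$, the sample size or a degree.

## 3 Theory

### 3.1 Kernel learning bounds

Let $O_\ell\subset L^2(\nu)$ consist of the polynomials of degree at most $\ell$ that are orthogonal to all polynomials of lower degree. For $\alpha\in\mathbb N^k$, let $O_\alpha=\bigotimes_jO_{\alpha_j}$, with orthogonal projection $\Pi_\alpha$. These spaces decompose $L^2(\nu^{\otimes k})$. For a kernel of order $s$, put
$$N_\ell=\frac{k^\ell}{\ell!},\qquad p(\alpha)=\frac{|\alpha|!}{\alpha!\,k^{|\alpha|}},\qquad w(\alpha)=\frac{p(\alpha)}{(|\alpha|!)^s}.$$

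The $O_\alpha$ are in general not eigenspaces of the kernel. The next lemma, proved in Appendix A, lets us treat them as eigenspaces with eigenvalues $w(\alpha)$.

**Lemma 1.** *Let $1\le L\le k$.*

1. *There are weights $W(\alpha)\le C^{|\alpha|+1}w(\alpha)+Ce^{-k/C}$, nonincreasing in each $\alpha_j$, such that every $f\in\mathcal H$ satisfies*
$$\sum_\alpha\frac{\|\Pi_\alpha f\|^2}{W(\alpha)}\le\|f\|_{\mathcal H}^2 .$$
2. *Every polynomial $P$ of degree at most $L$ satisfies*
$$\|P\|_{\mathcal H}^2\le C^L\sum_\alpha\frac{\|\Pi_\alpha P\|^2}{w(\alpha)} .$$
3. *For every $f\in\mathcal H$ and every $\mathbf x$ in the support,*
$$f(\mathbf x)^2\le C^L\big(N_L\|f\|^2+(L!)^{-s}\|f\|_{\mathcal H}^2\big).$$

The second lemma, proved in Appendix B, measures the ridge that the kernel imposes on itself.

**Lemma 2.** *Fix $c,\eta\in(0,1)$. If $1\le J\le k^{1-c}$ and $n\le N_J^{1-\eta}$, then with high probability the Gram matrix $\mathbf H^\infty=(K(\mathbf x^i,\mathbf x^j))_{i,j}$ satisfies $\lambda_{\min}(\mathbf H^\infty)\ge C^{-J}(J!)^{-s}$.*

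### 3.2 Learning arbitrary functions

Given $N\ge k$, let $L$ be the largest integer at most $k$ with $N_L\le N$. Define
$$\tau=\frac1{N\,(L!)^s},\qquad V_s(N)=\bigoplus\big\{O_\alpha:\ |\alpha|\le L,\ w(\alpha)\ge\tau\big\}.$$

**Theorem 1.** *Fix $c,\eta\in(0,1)$ and a kernel of order $s$. Let $k\le N\le\exp(k^{1-c})$, and let $g$ be any target with $\|g\|=1$.*

*(a) If $n\ge N^{1+\eta}$ and $T=N^{\eta/2}/\tau$, then with high probability gradient flow satisfies*
$$\|f_T-g\|\le\operatorname{dist}(g,V_s(N))+N^{-\eta/5}.$$

*(b) If $n\le N^{1-\eta}$, then with high probability every fitted predictor satisfies*
$$\|f-g\|\ge\operatorname{dist}(g,V_s(N))-N^{-\eta/5}.$$

*Proof.* The sequence $N_\ell$ is nondecreasing for $\ell\le k$, and $N_\ell\ge(k/\ell)^\ell$. For large $k$ this gives $L\le\log_2N\le2k^{1-c}$, and then $N\ge(k^c/2)^L$. Hence
$$C^L=N^{o(1)},\qquad\log(1/\tau)=N^{o(1)},\qquad e^{-k/C}\le\tau .$$

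*Lower bound.* By Markov's inequality, with high probability every fitted predictor has
$$\sum_if(\mathbf x^i)^2\le4\sum_iy_i^2\le N^{1-\eta/2}.$$
Since $f$ lies in the span of the $K_{\mathbf x^i}$, Lemma 2 with $J=L+1$ gives
$$\|f\|_{\mathcal H}^2\le\frac{\sum_if(\mathbf x^i)^2}{\lambda_{\min}(\mathbf H^\infty)}\le\frac{C^LN^{-\eta/2}}{\tau}.$$

Every index $\alpha$ omitted from $V_s(N)$ has $W(\alpha)\le C^L\tau$. For $|\alpha|\le L$, this holds because $w(\alpha)<\tau$. For $|\alpha|>L$, choose $\alpha'\le\alpha$ with $|\alpha'|=L+1$. Then $W(\alpha)\le W(\alpha')$, and $w(\alpha')\le((L+1)!)^{-s}/N_{L+1}\le\tau$.

Lemma 1(1) now gives $\operatorname{dist}(f,V_s(N))^2\le C^LN^{-\eta/2}$. The triangle inequality proves (b).

*Upper bound.* Let $P$ be the projection of $g$ onto $V_s(N)$. By Lemma 1(2), $\|P\|_{\mathcal H}^2\le C^L/\tau$. Let $\bar f_t$ be the population flow, which starts at $0$ and has derivative $\mathbb E[(g-\bar f_t)(\mathbf x)K_{\mathbf x}]$. Its error $\|\bar f_t-g\|$ is nonincreasing, and
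$$\frac d{dt}\|\bar f_t-P\|_{\mathcal H}^2=2\langle\bar f_t-P,\,g-\bar f_t\rangle\le\|P-g\|^2-\|\bar f_t-g\|^2 .$$
Integrating over $[0,T]$ gives
$$\|\bar f_T-g\|^2\le\|P-g\|^2+C^LN^{-\eta/2}.\tag{1}$$

It remains to compare $f_T$ with $\bar f_T$. Let $\Sigma=\mathbb E\,K_{\mathbf x}\otimes K_{\mathbf x}$, let $\hat\Sigma$ be its empirical version, and put $\lambda=1/T$. Lemma 1(3) gives
$$f(\mathbf x)^2\le\Gamma\big(\|f\|^2+\lambda\|f\|_{\mathcal H}^2\big),\qquad\Gamma=C^LN^{1+\eta/2}.$$
Equivalently, $\|(\Sigma+\lambda)^{-1/2}K_{\mathbf x}\|_{\mathcal H}^2\le\Gamma$.

Under this bound, the operator Bernstein inequality (Rudi et al., 2015, Proposition 8) gives the following. If $\lambda\le\|\Sigma\|$ and $n\ge C(1+\Gamma)\log\big(C\operatorname{tr}\Sigma/(\lambda\delta)\big)$, then with probability at least $1-\delta$,
$$\hat\Sigma+\lambda\succeq\tfrac12(\Sigma+\lambda).\tag{2}$$
Since $b_0\le\|\Sigma\|\le\operatorname{tr}\Sigma\le\kappa(1)$, we may take $\delta=1/N$.

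Subtracting the two flows gives
$$f_T-\bar f_T=\int_0^Te^{-(T-t)\hat\Sigma}\,\xi_t\,dt,$$
where $\xi_t$ is the empirical mean of $(g-\bar f_t)(\mathbf x)K_{\mathbf x}$ minus its expectation. Since $\|g-\bar f_t\|\le1$,
$$\mathbb E\|(\Sigma+\lambda)^{-1/2}\xi_t\|_{\mathcal H}^2\le\Gamma/n .$$
Also, $\|(\hat\Sigma+\lambda)e^{-u\hat\Sigma}\|\le\lambda+\min\{\kappa(1),1/u\}$ for $u>0$. Using (2) on each side of this operator,
$$\|f_T-\bar f_T\|\le2\int_0^T\Big(\lambda+\min\Big\{\kappa(1),\frac1{T-t}\Big\}\Big)\,\|(\Sigma+\lambda)^{-1/2}\xi_t\|_{\mathcal H}\,dt .$$
The right side has expectation at most $C\sqrt{\Gamma/n}\,\log T\le N^{-\eta/4+o(1)}$. Markov's inequality and (1) prove (a). ∎

**Corollary 1.1 (Comparison rule).** *Fix $c,\eta\in(0,1)$ and kernels $K,K'$ of orders $s\le s'$. Let $k\le n\le\exp(k^{1-c})$ and $\|g\|=1$. Run gradient flow for $K'$ on at least $n^{1+\eta}$ samples. There is a stopping time, independent of $g$, whose output $f'$ satisfies, with high probability,*
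$$\|f'-g\|\le\|f-g\|+2n^{-\eta/15}$$
*for every predictor $f$ fitted with $K$ on $n$ samples.*

*Proof.* The condition $w(\alpha)\ge\tau$ reads $Np(\alpha)(L!/|\alpha|!)^s\ge1$. Since $|\alpha|\le L$, we have $V_s(N)\subseteq V_{s'}(N)$. Choose $N$ with $N^{1-\eta/3}=n$, so that $N^{1+\eta/3}\le n^{1+\eta}$. Apply Theorem 1(b) to $K$ and Theorem 1(a) to $K'$, with parameters $c/2$ and $\eta/3$. ∎

### 3.3 Learning the force law

Place a test body of unit mass at the origin. The other $k$ bodies have positions $r_j$ uniform in the shell $\{1/R\le|r|\le1\}\subset\mathbb R^3$ and masses $m_j$ uniform in $[0,1]$, all independent. The label is the first component of the force:
$$F=\sum_{j=1}^kh(r_j,m_j),\qquad h(r,m)=\frac{m\,r^{(1)}}{|r|^3}.$$

Our result holds for both of the following encodings of a body:
$$x_j=\frac{(r_j,m_j)}{\sqrt2}\quad\text{(raw)},\qquad x_j=\frac12\Big(r_j,\sqrt{2-|r_j|^2},\,m_j,\sqrt{2-m_j^2}\Big)\quad\text{(spherical)}.$$
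The raw encoding rescales the input into the unit ball, as Agarwala et al. do, and we use the formula $\kappa(\mathbf x\cdot\mathbf x')$ there. The spherical encoding puts the input on the unit sphere, where our two formulas are exactly the NTK and the Gaussian kernel.

Let $\mathcal E(\ell)$ be the $L^2$ distance from $h$ to the polynomials of degree at most $\ell$ in $x_j$, divided by $\|h\|$. Fix $\epsilon\in(0,1)$, and let $D$ be the least degree with $\mathcal E(D)\le\epsilon$. Appendix C proves the following.

**Lemma 3.** *For both encodings and all large $R$, the law $\nu$ is regular with $B$ independent of $R$. Moreover, $R/C\le D\le CR$, and*
$$\mathcal E(\ell)-\mathcal E(\ell+2)\ge C^{-\ell-1}/R\qquad\text{for all }\ell\ge0 .$$

**Theorem 2.** *Fix $\gamma,\epsilon\in(0,1)$, $\eta>0$ and a kernel of order $s$. Let $R=k^{\gamma+o(1)}$, and put*
$$\Phi_s=\frac{(1-\gamma)(1+s\gamma)}{1-\gamma+s\gamma}.$$
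*Call $f$ accurate if $\|f-F\|\le\epsilon\|F\|$.*

*(a) If $n\ge k^{(\Phi_s+\eta)D}$, then with high probability gradient flow is accurate at a time $T\le k^{(1+s\gamma+\eta)D}$.*

*(b) If $n\le k^{(\Phi_s-\eta)D}$, then with high probability no fitted predictor is accurate.*

*(c) The least value of $\|f\|_{\mathcal H}^2$ over accurate $f$ is $k^{(1+s\gamma+o(1))D}$. For large $k$, gradient flow is not accurate before time $k^{(1+s\gamma-\eta)D}$, whatever the sample.*

In particular, $\Phi_0=1$ and $\Phi_1=1-\gamma^2$. The exponent $\Phi_s$ decreases strictly to $1-\gamma$ as $s\to\infty$.

*Proof.* The function $h$ has mean zero, and $\|F\|^2=k\|h\|^2=\Theta(kR)$. By linearity we may work with $g=F/\|F\|$, which changes norms only by a factor $k^{o(D)}$. Lemma 3 gives $D=k^{\gamma+o(1)}$ and
$$\mathcal E(D+2)\le\epsilon-C^{-D},\qquad\mathcal E(D-3)\ge\epsilon+C^{-D}.\tag{3}$$

The only nonzero components of $g$ have $\alpha=\ell e_j$ with $\ell\ge1$, where $e_j$ is a coordinate vector. For these, $w(\ell e_j)=k^{-\ell}(\ell!)^{-s}$. Therefore
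$$\operatorname{dist}(g,V_s(N))=\mathcal E(\ell_*),\qquad\ell_*=\max\{\ell\le L:\ k^\ell(\ell!)^s\le1/\tau\}.$$

Take $N=k^{aD}$ with $a>0$ fixed. This lies in the range of Theorem 1. For $\ell=\Theta(D)$ we have $\log\ell!=(\gamma+o(1))\,\ell\log k$. It follows in turn that
$$\frac LD\to\frac a{1-\gamma},\qquad\frac{\log(1/\tau)}{D\log k}\to a+\frac{as\gamma}{1-\gamma}=\frac{a(1+s\gamma)}{\Phi_s},\qquad\frac{\ell_*}D\to\frac a{\Phi_s}.$$
The constraint $\ell\le L$ is inactive because $\Phi_s>1-\gamma$.

Let $\eta'>0$ be small enough in terms of $\eta$, $s$ and $\gamma$, and apply Theorem 1 with parameter $\eta'$. Its error term $N^{-\eta'/5}$ is $k^{-\Omega(D)}$, which is smaller than the margins in (3).

- For $a=\Phi_s+\eta'$, we have $\ell_*\ge D+2$ and $T=k^{(1+s\gamma+O(\eta'))D}$. This proves (a).
- For $a=\Phi_s-\eta'$, we have $\ell_*\le D-3$. This proves (b).

For (c), the projection of $g$ onto polynomials of degree at most $D$ is accurate. By Lemma 1(2), its squared norm is at most $C^Dk^D(D!)^s$.

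Conversely, let $\Pi$ project onto the sum of the spaces $O_{\ell e_j}$ with $\ell\ge D-2$. Then $\|\Pi g\|=\mathcal E(D-3)$, so (3) shows that every accurate $f$ has $\|\Pi f\|\ge C^{-D}$. Lemma 1(1) gives
$$\|f\|_{\mathcal H}^2\ge\frac{C^{-2D}}{\max_jW((D-2)e_j)}\ge k^{(1+s\gamma-o(1))D}.$$

Finally, along gradient flow,
$$\frac d{dt}\|f_t\|_{\mathcal H}^2=\frac2n\sum_if_t(\mathbf x^i)\big(y_i-f_t(\mathbf x^i)\big)\le\frac12\max_iy_i^2\le k^{C},$$
since $|F|\le kR^2$. This gives the lower bound on time. ∎

## 4 Conclusions

For the gravitational force, the norm method of Agarwala et al., applied to the best approximant, gives the exact sample exponent of the ReLU kernel. It also gives the exact time exponent for kernels of every order. For the Gaussian kernel it overestimates the sample exponent by a factor $1/(1-\gamma)$, which is enough to reverse the comparison.

Our results are asymptotic and concern infinite width and noiseless labels. They do not conflict with the experiments of Agarwala et al., which favor ReLU at finite width and finite training time. Our lower bounds cover interpolation, but our upper bounds use early stopping. We do not know whether the Gaussian kernel keeps its advantage when trained to convergence, or when the bodies are dependent.

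## References

- A. Agarwala, A. Das, R. Panigrahy, Q. Zhang. Learning the gravitational force law and other analytic functions. arXiv:2005.07724, 2020.
- A. Agarwala, A. Das, B. Juba, R. Panigrahy, V. Sharan, X. Wang, Q. Zhang. One network fits all? Modular versus monolithic task formulations in neural networks. ICLR, 2021.
- S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
- P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- K. Donhauser, M. Wu, F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. ICML, 2021.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.
- N. Ghosh, S. Mei, B. Yu. The three stages of learning dynamics in high-dimensional kernel methods. arXiv:2111.07167, 2021.
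- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- C. Kaushik, J. Romberg, V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892, 2025.
- T. Liang, A. Rakhlin, X. Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. COLT, 2020.
- S. Ma, M. Belkin. Diving into the shallows: a computational perspective on large-scale shallow learning. NeurIPS, 2017.
- T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
- E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 2010.
- A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NeurIPS, 2015.
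- J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016. arXiv:1506.04711.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- L. Xiao, H. Hu, T. Misiakiewicz, Y. Lu, J. Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. arXiv:2205.14846, 2022.
- Y. Zhou, Y. Li, Y. Cheng, Q. Lin. Large dimensional kernel ridge regression: extending to product kernels. arXiv:2605.14524, 2026.

## A Kernels and orthogonal polynomials

This appendix proves Lemma 1. For $\beta\in\mathbb N^k$, put $Z_\beta=\bigotimes_jx_j^{\otimes\beta_j}$ and $\mu_\beta=b_{|\beta|}p(\beta)$. Tensors carry the Euclidean norm, so $|Z_\beta|\le1$. By the multinomial theorem, $K=\sum_\beta\mu_\beta\langle Z_\beta,Z'_\beta\rangle$. Hence every $f\in\mathcal H$ is a uniformly convergent sum
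$$f=\sum_\beta f_\beta,\qquad f_\beta=\langle A_\beta,Z_\beta\rangle,$$
and $\|f\|_{\mathcal H}^2$ is the minimum of $\sum_\beta|A_\beta|^2/\mu_\beta$ over such representations. In parts 1 and 3 we use a minimizing one. Note that $\Pi_\alpha f_\beta=0$ unless $\alpha\le\beta$ coordinatewise.

### A.1 Proof of part 1

Let $\sigma(\beta)$ be the number of nonzero entries of $\beta$. Bounding the operator norm of $\mathbb EZ_\beta Z_\beta^\top$ by its Frobenius norm gives
$$\|f_\beta\|^2\le|A_\beta|^2\prod_j\big(\mathbb E(x_j\cdot x_j')^{2\beta_j}\big)^{1/2}\le\theta^{\sigma(\beta)}|A_\beta|^2 .$$
Define $W(\alpha)=\sum_{\beta\ge\alpha}\mu_\beta\theta^{\sigma(\beta)}$, which is nonincreasing in $\alpha$. By Cauchy–Schwarz,
$$\frac{\|\Pi_\alpha f\|^2}{W(\alpha)}\le\sum_\beta\frac{\|\Pi_\alpha f_\beta\|^2}{\mu_\beta\theta^{\sigma(\beta)}} .$$
Summing over $\alpha$ proves the stated inequality.

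To bound $W(\alpha)$, put $\ell=|\alpha|$ and $\rho=(1+\theta)/2$. Let $\beta$ be the count vector of $q$ uniform draws from $\{1,\dots,k\}$, so that $\beta$ has law $p$. Each of the first $\lfloor k/2\rfloor$ draws takes a new value with conditional probability at least $1/2$. Thus
$$\mathbb E\,\theta^{\sigma(\beta)}\le\rho^{\min\{q,\lfloor k/2\rfloor\}}.\tag{4}$$

There are $q!/((q-\ell)!\,\alpha!)$ ways to select $\ell$ of the draws and prescribe their values with counts $\alpha$. Each prescription is met with probability $k^{-\ell}$, and if $\beta\ge\alpha$ then one of them is met. For $q\le k/2$, take a union bound and apply (4) to the other $q-\ell$ draws. For $q>k/2$, apply (4) directly. This gives
$$W(\alpha)\le p(\alpha)\sum_{i\ge0}b_{\ell+i}\binom{\ell+i}{\ell}\rho^{i}+\kappa(1)\rho^{\lfloor k/2\rfloor}.$$

If $s=0$, the sum is at most $\kappa(1)(1-\rho)^{-\ell-1}$. If $s>0$, it is at most
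$$B\sum_{i\ge0}(2B)^{\ell+i}(\ell!\,i!)^{-s}\le C^{\ell+1}(\ell!)^{-s}.$$
Both cases give the stated bound on $W$. ∎

### A.2 Proof of part 2

Map each element of $O_\ell$ to its shortest coefficient vector among representing polynomials of degree at most $\ell$. This map is linear, and by regularity its squared operator norm is at most $B^\ell$. Operator norms multiply under tensor products. So every $Q\in O_\alpha$ can be written as
$$Q=\sum_{\beta\le\alpha}\langle A_{\alpha\beta},Z_\beta\rangle,\qquad\sum_\beta|A_{\alpha\beta}|^2\le B^{|\alpha|}\|Q\|^2.\tag{5}$$

Apply this to each $Q=\Pi_\alpha P$, and set $A_\beta=\sum_\alpha A_{\alpha\beta}$. The union bound from A.1 and Definition 1 give
$$\sum_{\alpha\ge\beta,\ |\alpha|\le L}\mu_\alpha\le p(\beta)\sum_{q=|\beta|}^Lb_q\binom q{|\beta|}\le C^L\mu_\beta .$$
By Cauchy–Schwarz, $|A_\beta|^2/\mu_\beta\le C^L\sum_\alpha|A_{\alpha\beta}|^2/\mu_\alpha$. Sum over $\beta$, and use (5) together with $\mu_\alpha\ge C^{-L}w(\alpha)$. ∎

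### A.3 Proof of part 3

For $s=0$, the claim follows from $f(\mathbf x)^2\le\kappa(1)\|f\|_{\mathcal H}^2$. Assume $s>0$.

There are at most $2^{|\alpha|}$ indices $\beta\le\alpha$. So (5) gives $\sup Q^2\le(2B)^{|\alpha|}\|Q\|^2$ on the support, for every $Q\in O_\alpha$. Let $f_{\rm low}=\sum_{|\alpha|\le L}\Pi_\alpha f$. This sum has $\binom{k+L}L\le2^LN_L$ terms, so
$$\sup f_{\rm low}^2\le(4B)^LN_L\|f\|^2 .$$

The remainder is the sum of $\Pi_\alpha f_\beta$ over pairs $\alpha\le\beta$ with $|\alpha|>L$. Therefore
$$\sup|f-f_{\rm low}|\le\sum_{|\beta|>L}(8B)^{|\beta|/2}|A_\beta|\le\|f\|_{\mathcal H}\Big(\sum_{q>L}(8B)^qb_q\Big)^{1/2}.$$
Since $s>0$ and $q!\ge L!\,(q-L)!$, the last sum is at most $C^L(L!)^{-s}$. ∎

## B The smallest eigenvalue of the Gram matrix

This appendix proves Lemma 2. Choose $\varphi\in O_1$ with $\|\varphi\|=1$. By (5), $\varphi^2\le2B$. Let $q=\binom kJ\ge2^{-J}N_J$, and define
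$$v(\mathbf x)=q^{-1/2}\Big(\prod_{j\in S}\varphi(x_j)\Big)_{|S|=J},\qquad v_i=v(\mathbf x^i),\qquad G=(v_i\cdot v_j)_{i,j}.$$
Then $\mathbb Evv^\top=I/q$ and $|v|^2\le C^J$.

**Reduction to $G$.** Lemma 1(2) gives $\|u\cdot v\|_{\mathcal H}^2\le C^J(J!)^s|u|^2$ for every $u\in\mathbb R^q$. Given $a\in\mathbb R^n$, take $u=\sum_ia_iv_i$. Then
$$|u|^2=\Big\langle\sum_ia_iK_{\mathbf x^i},\,u\cdot v\Big\rangle_{\mathcal H}\le(a^\top\mathbf H^\infty a)^{1/2}\,\|u\cdot v\|_{\mathcal H}.$$
Hence $\mathbf H^\infty\succeq C^{-J}(J!)^{-s}G$. It suffices to show that $\lambda_{\min}(G)\ge C^{-J}$.

**The diagonal.** We have $\Pr(\varphi^2\ge1/2)\ge1/(4B)$ and $n=e^{o(k)}$. By Hoeffding's inequality and a union bound, with high probability every sample has at least $k/(8B)$ bodies with $\varphi^2\ge1/2$. On this event,
$$G_{ii}\ge2^{-J}\binom{\lceil k/(8B)\rceil}J\Big/\binom kJ\ge C^{-J}.$$

**The off-diagonal part.** Call it $\Delta$. We use two published inequalities.

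- Independent positive semidefinite $m\times m$ matrices $Y_i$ satisfy (Tropp, 2016, Theorem 5.1)
$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+C\log(2m)\,\mathbb E\max_i\|Y_i\|.\tag{6}$$
- A multilinear polynomial $P$ of degree $J$ in independent, centered, uniformly bounded variables of variance one satisfies $\mathbb EP^4\le C^J(\mathbb EP^2)^2$ (Mossel et al., 2010, Section 3).

Let $\mathcal I$ be a uniformly random subset of the sample indices. Then $\Delta$ is four times the average of its $\mathcal I\times\mathcal I^c$ block, padded with zeros. So it suffices to bound this block for each fixed $\mathcal I$.

Let $U$ have rows $v_j$ for $j\notin\mathcal I$. The block has rows $Uv_i$ for $i\in\mathcal I$. Applying (6) conditionally on $U$,
$$\mathbb E\|\Delta_{\mathcal I\times\mathcal I^c}\|^2\le\frac{2n}q\,\mathbb E\|U\|^2+C\log(2n)\,\mathbb E\max_{i\in\mathcal I}|Uv_i|^2 .$$
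Since $n\le q$ for large $k$, another use of (6) gives $\mathbb E\|U\|^2\le C^J\log(2q)$.

Given $v_i$, the products $v_i\cdot v_j$ for $j\notin\mathcal I$ are independent. Their second moments are at most $C^J/q$, so their fourth moments are at most $C^J/q^2$. Thus $|Uv_i|^2$ has conditional mean at most $C^Jn/q$ and conditional variance at most $C^Jn/q^2$. Bounding the largest deviation by the root of the sum of squared deviations gives
$$\mathbb E\max_{i\in\mathcal I}|Uv_i|^2\le C^Jn/q .$$

Altogether,
$$\mathbb E\|\Delta\|\le\Big(C^J\,\frac nq\,\log(2q)\Big)^{1/2}\le N_J^{-\eta/2+o(1)},$$
because $J\le k^{1-c}$ implies $C^J=N_J^{o(1)}$. By Markov's inequality, with high probability $\|\Delta\|$ is less than half the lower bound on the diagonal. ∎

## C Polynomial approximation of the force of one body

This appendix proves Lemma 3.

### C.1 Regularity

Suppose that $\nu$ has density bounded below on a fixed cube, as it does for the raw encoding. Expand a polynomial $P$ of degree $\ell\ge1$ in products of Legendre polynomials on that cube. There are at most $C^\ell$ terms, each with monomial coefficients at most $C^\ell$. This gives the coefficient bound in Definition 2.

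For the spherical encoding, $x_j$ lies on a product of a 3-sphere and a circle. In the usual four angles, $P$ is a trigonometric polynomial of degree at most $\ell$ in each, and $\nu$ has density bounded below on a fixed box. By the Remez and Nikolskii inequalities (Borwein and Erdélyi, 1995), a trigonometric polynomial of degree $\ell\ge1$ is bounded everywhere by $C^\ell$ times its $L^2$ norm on a fixed arc. Applying this in each angle gives $|P|\le C^\ell\|P\|$ on the whole product.

Now extend $P$ harmonically in each of the two groups of variables. The extension is a polynomial of degree at most $\ell$. By the maximum principle it obeys the same bound on the product of the two balls. That product contains a fixed cube, so the Legendre argument bounds its coefficients.

In both cases, the density bound also shows that $|x_1\cdot x_2|\le1-1/C$ with probability at least $1/C$. This gives the remaining condition.

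### C.2 Reduction to one variable

Let $u(r)=r^{(1)}/|r|^3$, so that $\|u\|^2=\Theta(R)$. Let $e(\ell)$ be its relative distance from the polynomials of degree at most $\ell$ in the encoded position, with $e(-1)=1$. Mass and position are independent, and $h=\frac12u+(m-\frac12)u$. Hence
$$\mathcal E(\ell)^2=\tfrac34e(\ell)^2+\tfrac14e(\ell-1)^2.\tag{7}$$

Write $r=t\omega$ with $|\omega|=1$. The orthogonal projection onto functions of the form $\omega^{(1)}\psi(t)$ is
$$P\mapsto3\,\omega^{(1)}\,\mathbb E_{\omega'}\big[\omega'^{(1)}P(t\omega')\big].$$
It fixes $u$ and commutes with multiplication by radial functions. It kills monomials in $r$ of even degree, and sends one of odd degree $i$ to a multiple of $r^{(1)}|r|^{i-1}$. So the best approximant of degree $\ell$ has the form $r^{(1)}Q(z)$, while $u=r^{(1)}\Psi(z)$, where:

| Encoding | $z$ | $\Psi(z)$ | Constraint |
|---|---|---|---|
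| raw | $-t^2$ | $(-z)^{-3/2}$ | $\deg Q\le(\ell-1)/2$ |
| spherical | $\sqrt{2-t^2}$ | $(2-z^2)^{-3/2}$ | $\deg Q\le\ell-1$ |

### C.3 The degree is of order $R$

For the upper bound, let $\tilde u=\chi(R|r|)\,u$, where $\chi$ is smooth, vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. Then $\tilde u=u$ on the shell. The orthonormal Legendre coefficients $c_a$ of $\tilde u$ on $[-1,1]^3$ satisfy
$$\sum_ac_a^2\sum_{i=1}^3a_i(a_i+1)\le\int_{[-1,1]^3}|\nabla\tilde u|^2\le CR^3 .$$
Truncating at total degree $\ell$ gives $e(\ell)\le CR/\ell$. By (7), $D\le CR$.

For the lower bound, put $q(t)=t^2Q(z(t))$, where $r^{(1)}Q(z)$ is the best approximant. In polar coordinates,
$$1-e(\ell)^2=\frac{\big(\int_{1/R}^1q(t)\,t^{-1}dt\big)^2}{(R-1)\,\mathcal Q},\qquad\mathcal Q=\int_{1/R}^1q(t)^2\,dt .$$

Substitute $t=\sqrt2\sin\vartheta$ and $y=\sin(\vartheta/2)$. On $|t|\le1$, the derivative of this change of variable is bounded above and below by positive constants. In both encodings, $q$ becomes an even polynomial in $y$ of degree at most $2\ell+2$. Orthonormal Legendre polynomials are uniformly bounded away from the endpoints. Therefore $S=\sup_{|t|\le1/2}|q|$ satisfies
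$$S^2\le C\ell\int_0^1q^2\,dt\le C\ell\,(\mathcal Q+S^2/R).$$
For $2\le\ell\le R/(2C)$, this gives $S^2\le2C\ell\mathcal Q$. Splitting the integral at $t=1/\ell$,
$$\Big|\int_{1/R}^1\frac{q(t)}t\,dt\Big|\le S\log\frac R\ell+\sqrt{\ell\mathcal Q}.$$
Thus $1-e(\ell)^2\le C(\ell/R)\big(1+\log(R/\ell)\big)^2$. The right side tends to $0$ with $\ell/R$. Since $\epsilon<1$, equation (7) gives $D\ge R/C$.

### C.4 Every two degrees reduce the error

In both encodings, $\Psi^{(i)}/i!\ge2^{-3/2}$ on the range of $z$, for every $i\ge0$. For the raw encoding this follows by differentiating, since $0<-z\le1$. For the spherical encoding, $z\ge1$ and $\Psi$ has nonnegative Taylor coefficients at $0$. Its $z^{2i}$ term alone contributes at least $2^{-3/2}2^{-i}\binom{2i}i\ge2^{-3/2}$.

Let $\varpi$ be the law of $z$ weighted by $(r^{(1)})^2$, and let $\pi_i$ be its monic orthogonal polynomial of degree $i$. Interpolate $\Psi$ at the zeros of $\pi_i$ by a polynomial of degree less than $i$. The remainder is $\pi_i$ times a divided difference of order $i$, which is at least $2^{-3/2}$. By orthogonality,
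$$\int\Psi\,\pi_i\,d\varpi\ge2^{-3/2}\int\pi_i^2\,d\varpi .$$

The measure $\varpi$ has density bounded below on a fixed interval. Comparing with the monic Legendre polynomial there gives $\int\pi_i^2\,d\varpi\ge C^{-i-1}$. So the $i$-th orthonormal coefficient of $\Psi$ is at least $C^{-i-1}$.

Raising the degree from $\ell$ to $\ell+2$ admits at least one new $\pi_i$, with $i\le\ell+1$. Hence
$$e(\ell)^2-e(\ell+2)^2\ge C^{-\ell-1}/R .$$
Equation (7) and $\mathcal E\le1$ give the last claim of Lemma 3. ∎
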